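# Varying Horizon Robust Economic MPC Without Terminal Conditions or Dissipativity: A Sharp Horizon Bound Under a Disturbance Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far robust economic model predictive control (EMPC) must predict in order to need no terminal conditions. The plant is a nonlinear system in $\mathbb R^n$ with compact constraints and additive disturbances in a Euclidean ball of radius $\bar\delta>0$. The bounded economic cost may come from any regressor. The scheme makes min–max predictions for the radius $\bar\delta+\eta$ and treats the horizon as a decision variable that earns a reward for each predicted step.

Suppose that minimizers exist and that some controller satisfies the constraints for the radius $\bar\delta+2\eta$. Then a horizon of order $\eta^{-(n+1)/2}$ gives recursive feasibility for every sequence of learned costs. For a fixed cost, a horizon of order $\eta^{-(n+1)/2}/\varepsilon$ gives an average cost at most $\varepsilon$ above the best that any controller can guarantee for that larger radius. No dissipativity, controllability or Lipschitz condition is used, and the bounds do not depend on the dynamics. For disturbances that are small relative to the constraint set, Lipschitz examples show that the first order is optimal among all look-ahead schemes, and the second among all horizon rules for the min–max cost.

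## 1 INTRODUCTION

Terminal costs and terminal constraints are the usual means of obtaining infinite-horizon guarantees in model predictive control (MPC). They are hard to design for nonlinear systems, and harder when the economic cost is learned during operation. Existing results that remove them assume some other structure. For stabilizing MPC this is a controllability bound or a local control Lyapunov function (Limon et al., 2006; Boccia et al., 2014); see Perez et al. (2026) for recent work on the nominal case. For EMPC it is strict dissipativity together with reachability and local controllability, both in the nominal case (Grüne, 2013) and in the robust case (Schwenkel et al., 2020). When the optimal regime is periodic, arbitrarily long fixed horizons can be suboptimal. Multi-step or discounted schemes repair this under periodic dissipativity and controllability (Müller and Grüne, 2016; Schwenkel et al., 2024).

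Dissipativity cannot be checked in advance for an unknown cost. For this reason Xiong et al. (2025) combined a cost regressor, a varying horizon and a contraction constraint in a robust EMPC without terminal constraints. They proved recursive feasibility, and robust stability for non-decreasing horizons. Their analysis needs a Lipschitz plant, a local control Lyapunov function, a controllability bound and a small disturbance. It gives no bound on economic performance, and a less conservative terminal-free design is left as future work. This raises a basic question. Can a terminal-free, varying horizon scheme achieve whatever any robust controller can achieve, for any cost, and how long must its horizon be?

The closest results come from set invariance and formal synthesis. Bertsekas (1972) proved convergence of the finite-horizon feasible sets, without a rate. Fränzle (1999) observed that a small perturbation makes reachability computations terminate. For linear systems, Rungger and Tabuada (2017) enlarged the disturbance set and showed that the backward iteration reaches a robust control invariant set in finitely many steps, without bounding their number. For locally Lipschitz systems, Liu (2017) placed a finite abstraction between any two disturbance levels. The disturbance margin $\eta$ used below is taken from these works. A grid that resolves this margin has order $\eta^{-n}$ cells. Together with the theory of finite mean-payoff games (Ehrenfeucht and Mycielski, 1979; Zwick and Paterson, 1996), that route points to a horizon of order $\eta^{-n}$.

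In this paper we answer the question, up to the margin, without any abstraction. The true order is $\eta^{-(n+1)/2}$. The contributions are as follows.

1) A varying horizon EMPC without terminal conditions is proposed. If minimizers exist and the problem is initially feasible for an explicit horizon of order $\eta^{-(n+1)/2}$, it stays feasible for all disturbances of size $\bar\delta$ and all learned costs (Theorem 1).

2) For a fixed cost and a horizon of order $\eta^{-(n+1)/2}/\varepsilon$, the average cost exceeds the optimal guaranteed average for the radius $\bar\delta+2\eta$ by at most $\varepsilon$ (Theorem 2). Corollaries treat the exact radius $\bar\delta$, convergence to a target set, and learning from noisy measurements.

3) Both orders are shown to be optimal, in the senses stated in Theorem 3, already for Lipschitz plants. For a cubic disturbance set the optimal exponent is $n$ instead of $(n+1)/2$ (Remark 3).

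The results concern the length of the horizon. They do not make the min–max problem cheap to solve.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves feasibility, performance and convergence. Section 5 gives the worst-case examples, and Section 6 concludes. One technical proof is in the Appendix.

**Notation:** $\mathbf I_i^j=\{i,\dots,j\}$. The norm $\|\cdot\|$ is Euclidean, $B(z,r)$ is the closed ball with center $z$ and radius $r$, and $\omega_n$ is the volume of the unit ball in $\mathbb R^n$. We write $t_+=\max\{t,0\}$ and $\inf\emptyset=\infty$.

## 2 PROBLEM DESCRIPTION AND PRELIMINARY

Consider the system
$$x_{k+1}=f(x_k,u_k)+\delta_k,\qquad \|\delta_k\|\le\bar\delta, \tag{1}$$
where $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact, $f:X\times U\to\mathbb R^n$ is known, and the state is measured. The constraints are
$$x_k\in X_k,\qquad u_k\in U,\qquad k\ge0. \tag{2}$$
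The sets $X_k\subseteq X$ are compact, and $X_k=X_K$ for all $k\ge K$. Time-invariant constraints correspond to $K=0$.

A *cost* is a function $\ell:X\times U\to[0,1]$. Every bounded cost has this form after shifting and scaling. Along a trajectory that starts at time $k$, let
$$\mathrm{Av}[\ell]=\limsup_{T\to\infty}\frac1T\sum_{t=k}^{k+T-1}\ell(x_t,u_t).$$

**Definition 1.** A controller started at $x_k=x$ selects each $u_t\in U$ as a function of $x_k,\dots,x_t$. It is *$r$-admissible* if (2) holds from time $k$ on for all disturbances with $\|\delta_t\|\le r$. The optimal guaranteed average cost is
$$v_r(k,x;\ell)=\inf_{r\text{-admissible controllers}}\ \sup_{\|\delta_t\|\le r}\ \mathrm{Av}[\ell]\ \in[0,1]\cup\{\infty\}. \tag{3}$$

The controllers in (3) may use unlimited memory and full knowledge of $\ell$. The value can depend on $x$, because decisions may be irreversible.

Fix a margin $\eta>0$ and a number $R$ with $X_K\subseteq B(0,R)$. Define the three radii
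$$a=\bar\delta,\qquad b=\bar\delta+\eta,\qquad c=\bar\delta+2\eta .$$
They are used for the plant, the predictions and the benchmark, respectively. Put
$$M=\left\lfloor \frac{2\cdot4^n\,(R+c)^n}{b^{(n-1)/2}\,\eta^{(n+1)/2}}\right\rfloor,\qquad \bar M=K+M. \tag{4}$$
The goal is an EMPC without terminal conditions that satisfies (2) and nearly attains $v_c$, with a horizon determined by $\bar M$ and the required accuracy alone.

**Remark 1.** Convergence to a user-specified steady state, taken as the origin, is specified through (2). For a $\mathcal{KL}$-function $\beta$ and an offset $\varrho$, choose
$$X_k=\{x\in X:\|x\|\le\beta(\|x_0\|,\min\{k,K\})+\varrho\}.$$
Apart from the truncation at $K$, this is the form of estimate (51) in Xiong et al. (2025). It is a practical stability estimate, since the offset does not shrink with the realized disturbance. The benchmark (3) then ranges over all controllers that satisfy the same estimate. No Lyapunov function has to be known.

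## 3 COST LEARNING-BASED ROBUST EMPC WITH A REWARDED HORIZON

### 3.1 Learned Costs

At time $k$, a regressor supplies a cost $\hat\ell_k$ computed from past data. Its structure is arbitrary, and it need not be accurate or convergent. A known or offline-trained cost is the case in which $\hat\ell_k$ does not change.

### 3.2 Varying Horizon EMPC Algorithm

For a cost $\ell$, define the min–max feedback values for the radius $b$ (cf. Scokaert and Mayne, 1998). For $x\notin X_k$ all values are $\infty$. For $x\in X_k$, let $V_0(k,x)=0$ and, for $j\ge1$,
$$Q_j(k,x,u)=\ell(x,u)+\sup_{x'\in B(f(x,u),b)}V_{j-1}(k+1,x'),\qquad V_j(k,x)=\inf_{u\in U}Q_j(k,x,u). \tag{5}$$
There is no terminal cost and no constraint other than (2). The values do not depend on $k$ for $k\ge K$. We write $V_j(k,x;\ell)$ when the cost needs to be shown.

**Assumption 1.** For each cost supplied by the regressor, the infima over $u$ in (5) are attained.

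This holds if $f$ and the cost are continuous, because $Q_j$ and $V_j$ are then lower semicontinuous by induction. It also holds for arbitrary $f$ if the cost takes finitely many values.

Fix a maximal horizon $N>\bar M$. Given a cost $\ell$ and a *reward* $\lambda>0$, the problem at time $k$ is
$$\min_{j\in\mathbf I_1^N,\ u\in U}\ Q_j(k,x_k,u)-\lambda j. \tag{6}$$
It is *feasible* if its value is finite. The reward is computed from
$$\lambda'_k=\frac{V_N(k,x_k;\hat\ell_k)+1}{N-\bar M}. \tag{7}$$

---

**Algorithm 1:** Robust EMPC with a rewarded horizon

**OFFLINE OPERATION**

**Step 1.** Choose $\eta>0$ and $N>\bar M$. Set $k=0$.

**ONLINE OPERATION**

**Step 2.** Measure $x_k$, obtain $\hat\ell_k$, and compute $\lambda'_k$.

**Step 3.** Make the *update* $(\ell,\lambda)\leftarrow(\hat\ell_k,\lambda'_k)$ if $\lambda_k'<\infty$ and at least one of the following holds: $k=0$, $\hat\ell_k\ne\ell$, or $\lambda'_k\le\lambda-1/N$. Otherwise keep $(\ell,\lambda)$.

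**Step 4.** Let $(N_k,u_k)$ be any minimizer of (6). Apply $u_k$, increase $k$ by one, and return to Step 2.

---

Optimizing over the horizon is an established idea. Richards and How (2006) penalize the horizon and impose a terminal constraint, whereas (6) rewards it and imposes none. The function $\min_j(V_j-\lambda j)$ is a truncated min–max analogue of the Mañé potential of weak KAM theory.

## 4 FEASIBILITY, PERFORMANCE AND ROBUST CONVERGENCE

The analysis rests on two lemmas. The first limits how often the state can leave all earlier prediction balls.

**Definition 2.** Let $0\le r<r'$. An *$(r,r')$-chain* is a sequence of pairs $(z_i,p_i)\in\mathbb R^n\times B(0,R)$ such that
$$\|p_i-z_i\|\le r\ \text{ for all } i,\qquad \|p_i-z_j\|>r'\ \text{ for all } j<i.$$

**Lemma 1.** Every $(a,b)$-chain and every $(b,c)$-chain has at most $M$ pairs.

**Proof.** Consider an $(r,r')$-chain with $r'=r+\eta$ and indices $1,\dots,q$. Define
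$$\varphi_j(x)=\max_{i\ge j}\,(r'-\|x-p_i\|)_+,\qquad \varphi_{q+1}=0 .$$
These functions decrease with $j$. For $i>j$,
$$r'-\|x-p_i\|<\|p_i-z_j\|-\|x-p_i\|\le\|x-z_j\|.$$
Hence $\varphi_{j+1}(x)\le\|x-z_j\|$, and
$$\varphi_j(x)-\varphi_{j+1}(x)\ge r'-\|x-p_j\|-\|x-z_j\|.$$

The right side is at least $\eta/2$ on the ellipsoid $\{x:\|x-p_j\|+\|x-z_j\|\le r+\eta/2\}$. Its major semi-axis is $(r+\eta/2)/2\ge r'/4$. Its foci are at most $r$ apart, so each other semi-axis is at least
$$\tfrac12\sqrt{(r+\eta/2)^2-r^2}\ \ge\ \tfrac14\sqrt{\eta r'} .$$
Integrating and summing over $j$ gives
$$q\cdot\frac\eta2\cdot\omega_n4^{-n}\,r'(\eta r')^{(n-1)/2}\le\int\varphi_1\le r'\,\omega_n(R+r')^n .$$
Since $b\le r'\le c$, it follows that $q\le M$. $\square$

The second lemma shows that a large total increase of a slowly increasing sequence requires many records.

**Lemma 2.** Let $\theta>0$, $0\le s\le T$, and let real numbers satisfy
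$$g_{k+1}\le m_k\le g_k+\theta,\qquad k\in\mathbf I_s^{T-1}. \tag{8}$$
If $g_T>g_s+\bar M\theta$, then there are times $k_0<\dots<k_M$ in $\mathbf I_s^{T-1}$, all at least $K$, such that
$$g_{k_i+1}>m_{k_j}\qquad\text{for all } j<i. \tag{9}$$

**Proof.** Put $t_0=s$, so that $m_{t_0}\le g_s+\theta$. Suppose that $i<\bar M$ and that $t_i$ has been chosen with $m_{t_i}\le g_s+(i+1)\theta$. Then $g_{t_i+1}\le m_{t_i}<g_T$. So there is a least $t_{i+1}\in\mathbf I_{t_i+1}^{T-1}$ with $g_{t_{i+1}+1}>m_{t_i}$. It satisfies $g_{t_{i+1}}\le m_{t_i}$, and (8) gives
$$m_{t_i}<g_{t_{i+1}+1}\le m_{t_{i+1}}\le m_{t_i}+\theta .$$
This continues the induction and shows that the numbers $m_{t_i}$ increase. Take $k_i=t_{K+i}$. $\square$

**Theorem 1.** Let Assumption 1 hold, let $N>\bar M$, and suppose that $V_N(0,x_0;\hat\ell_0)<\infty$. For every sequence of learned costs and all disturbances with $\|\delta_k\|\le\bar\delta$, problem (6) is feasible at all times and (2) holds. Moreover, if $(\ell,\lambda)$ is adopted at time $s$ and kept through time $T-1$, then
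$$\sum_{k=s}^{T-1}\ell(x_k,u_k)\le\lambda\,(T-s+N). \tag{10}$$

**Proof.** An update occurs at time $0$. By induction over the updates, it suffices to consider one pair $(\ell,\lambda)$, adopted at time $s$ and kept through time $T-1$. For this pair define
$$W(k,x)=\min_{j\in\mathbf I_0^N}\,[V_j(k,x)-\lambda j],\qquad g_k=W(k,x_k).$$
By (7),
$$g_s\le V_N(s,x_s)-\lambda N=-1-\bar M\lambda. \tag{11}$$
We prove by induction on $T$ that $g_T\le-1$.

Suppose that $g_k\le-1$ for $k\in\mathbf I_s^{T-1}$. Since $V_0\ge0$, the minimum defining $g_k$ is attained at some $j\ge1$. Thus (6) is feasible at time $k$ and has value $g_k$. Let $z_k=f(x_k,u_k)$. For every $x\in B(z_k,b)$, (5) gives
$$W(k+1,x)\le V_{N_k-1}(k+1,x)-\lambda(N_k-1)\le g_k+\lambda-\ell(x_k,u_k)=:m_k. \tag{12}$$
In particular, $x_{k+1}\in X_{k+1}$ and (8) holds with $\theta=\lambda$.

Assume that $g_T>-1$. By (11), Lemma 2 yields times $k_0<\dots<k_M$ satisfying (9). The function $W(k,\cdot)$ is the same for all $k\ge K$. So (9) and (12) imply that $x_{k_i+1}\notin B(z_{k_j},b)$ for $j<i$. On the other hand, $\|x_{k_i+1}-z_{k_i}\|\le a$ and $x_{k_i+1}\in X_K$. The pairs $(z_{k_i},x_{k_i+1})$ therefore form an $(a,b)$-chain of length $M+1$, which contradicts Lemma 1. Hence $g_T\le-1$.

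Finally, summing $g_{k+1}\le m_k$ gives
$$\sum_{k=s}^{T-1}[\ell(x_k,u_k)-\lambda]\le g_s-g_T\le\lambda N. \qquad\square$$

The optimal value of (6) may rise by $\lambda$ in one step. The proof shows that between updates it never rises more than $\bar M\lambda$ above its starting value. This replaces the usual decrease condition.

**Remark 2.** The proof uses the first identity in (5) only as the inequality "$\ge$". It therefore covers more conservative predictors.

For example, let $f$ be $L_f$-Lipschitz in $x$. Predict a nominal trajectory $\bar x_i$ under open-loop inputs $u_i$, with tube radii $r_0=0$ and $r_{i+1}=L_fr_i+b$ (Limon et al., 2002; Xiong et al., 2025). Require $B(\bar x_i,r_i)\subseteq X_{k+i}$, and charge the supremum of $\ell(\cdot,u_i)$ over this ball. Since $r_i+L_f^ib=r_{i+1}$, the shifted inputs produce a tube inside the old one from any point of $B(\bar x_1,b)$. This gives the required inequality.

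This predictor is mainly useful for $L_f<1$, when the radii stay bounded. The remaining results use (5) itself.

Lemma 1 also quantifies the termination result of Rungger and Tabuada (2017), for arbitrary nonlinear plants.

**Corollary 1.** Let $K=0$, and let $S_j=\{x:V_j(0,x)<\infty\}$ be the $j$th backward iterate of the constraint set. For all but at most $M$ integers $j\ge1$, the set $S_j$ is robust control invariant for (1).

**Proof.** The sets $S_j$ decrease with $j$. If $S_j$ is not invariant, there are a point $z_j=f(x,u)$ with $B(z_j,b)\subseteq S_{j-1}$ and a point $p_j\in B(z_j,a)\setminus S_j$. For two such indices $j<i$ we have $B(z_i,b)\subseteq S_{i-1}\subseteq S_j$, so $\|p_j-z_i\|>b$. In decreasing order, these pairs form an $(a,b)$-chain. $\square$

Estimate (10) bounds the average cost by $\lambda$, which is close to $V_N/N$ for large $N$. It remains to show that no controller can do much better.

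**Lemma 3.** For every $f$, every cost $\ell$, every $N\ge1$ and every $(s,x)$,
$$V_N(s,x;\ell)\le N\,v_c(s,x;\ell)+\bar M. \tag{13}$$
Assumption 1 is not required.

**Proof.** We may assume that $v_c(s,x;\ell)<\infty$. Let $\lambda>0$ satisfy $V_N(s,x)>\lambda N+\bar M$. It suffices to show that $v_c(s,x;\ell)\ge\lambda$.

Fix a $c$-admissible controller started at $x_s=x$, and fix $\zeta\in(0,\lambda]$. Since $b\le c$, induction on $j$ shows that $V_j\le j$ at every state that can occur under this controller. Define
$$G(k,x')=\max_{j\in\mathbf I_0^N}\,[V_j(k,x')-\lambda j].$$
Then $G\le N$ at all such states, and $G(s,x_s)>\bar M$.

We construct the disturbance step by step. Suppose that $G(k,x_k)>0$. Let $u_k$ be the controller's input and $z_k=f(x_k,u_k)$. The maximum defining $G(k,x_k)$ is attained at some $j\ge1$, and $V_j(k,x_k)\le Q_j(k,x_k,u_k)$. Hence there is $p_k\in B(z_k,b)$ with
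$$G(k+1,p_k)\ge G(k,x_k)+\lambda-\ell(x_k,u_k)-\zeta. \tag{14}$$
By admissibility, $p_k\in X_{k+1}$. Among those of $p_s,\dots,p_k$ that lie in $B(z_k,c)$, let $x_{k+1}$ be one that maximizes $G(k+1,\cdot)$. The point $p_k$ is a candidate, so this defines a disturbance of size at most $c$.

The numbers $g_k=-G(k,x_k)$ and $m_k=-G(k+1,p_k)$ satisfy (8) with $\theta=1$. Suppose that $T$ is a first time with $G(T,x_T)\le0$. Then $g_T>g_s+\bar M$. Lemma 2 gives times $k_0<\dots<k_M$, all at least $K$, with
$$G(K,x_{k_i+1})<G(K,p_{k_j})\qquad\text{for } j<i.$$
By the choice of $x_{k_i+1}$, this forces $\|p_{k_j}-z_{k_i}\|>c$. In reverse order, the pairs $(z_{k_i},p_{k_i})$ form a $(b,c)$-chain of length $M+1$, which contradicts Lemma 1.

The construction therefore continues forever. Summing (14) gives
$$\sum_{k=s}^{T-1}[\ell(x_k,u_k)-\lambda+\zeta]\ge G(s,x_s)-G(T,x_T)\ge-N .$$
Thus $\mathrm{Av}[\ell]\ge\lambda-\zeta$. The controller and $\zeta$ were arbitrary. $\square$

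**Theorem 2.** Let Assumption 1 hold, let $N>\bar M$, and suppose that a $c$-admissible controller exists from $x_0$. Then the conclusions of Theorem 1 hold. Along every closed-loop trajectory on which $\hat\ell_k=\ell^*$ for all $k\ge k^*$,
$$\mathrm{Av}[\ell^*]\le\inf_{k\ge k^*}v_c(k,x_k;\ell^*)+\varepsilon_N,\qquad \varepsilon_N=\frac{2\bar M+2}{N-\bar M}. \tag{15}$$
In particular, if the cost is fixed from time $0$, $\varepsilon\in(0,1]$ and $N\ge(3\bar M+2)/\varepsilon$, then
$$\mathrm{Av}[\ell^*]\le v_{\bar\delta+2\eta}(0,x_0;\ell^*)+\varepsilon. \tag{16}$$

**Proof.** Lemma 3 gives $V_N(0,x_0;\hat\ell_0)<\infty$, so Theorem 1 applies. Fix $k\ge k^*$ for which $v=v_c(k,x_k;\ell^*)$ is finite. Then $v\le1$, and (7) and (13) give
$$\lambda_k'\le\frac{Nv+\bar M+1}{N-\bar M}\le v+\frac{2\bar M+1}{N-\bar M}.$$
After Step 3 at time $k$, the cost in use is $\ell^*$ and $\lambda\le\lambda'_k+1/N\le v+\varepsilon_N$. Each later update lowers the positive number $\lambda$ by at least $1/N$, so there is a last update. Applying (10) from that time on proves (15). The stated choice of $N$ gives $\varepsilon_N\le\varepsilon$. $\square$

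If $\ell^*$ differs from a true cost $L$ by at most $\Delta$ everywhere, then (15) and (16) hold for $L$ with an additional $2\Delta$.

The next corollary removes the margin from the benchmark. It holds even when the optimal operation is neither steady nor periodic.

**Corollary 2.** Let the cost $\ell$ be fixed, let Assumption 1 hold for every prediction radius, and put $r^*=\sup\{r:v_r(0,x_0;\ell)<\infty\}$. Run Algorithm 1 with $\eta=N^{-2/(n+3)}$. For all but countably many $\bar\delta\in(0,r^*)$, its worst-case average cost tends to $v_{\bar\delta}(0,x_0;\ell)$ as $N\to\infty$. For Lebesgue-almost every such $\bar\delta$, the gap is $O(N^{-2/(n+3)})$.

**Proof.** By (4), $\bar M=O(N^{(n+1)/(n+3)})$. For large $N$ we therefore have $N>\bar M$, $c<r^*$ and $\varepsilon_N=O(\eta)$. The algorithm is $\bar\delta$-admissible, so its worst-case average lies between $v_{\bar\delta}$ and $v_{\bar\delta+2\eta}+\varepsilon_N$. The function $r\mapsto v_r$ is nondecreasing. Hence it is continuous outside a countable set and differentiable almost everywhere. $\square$

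The convergence time $K$ need not be known in advance. If a target can be reached and held robustly by any deadline, then the deadline $M$ suffices.

**Corollary 3.** Let $X\subseteq B(0,R)$, let $\Omega\subseteq X$ be compact, and let the cost $\ell$ be fixed. Suppose that there are a controller and numbers $K'$ and $v\le1$ such that, for all disturbances of size at most $c$, the state stays in $X$, lies in $\Omega$ from time $K'$ on, and $\mathrm{Av}[\ell]\le v$.

Take $K=M$, with $X_k=X$ for $k<M$ and $X_M=\Omega$. Under Assumption 1, Algorithm 1 with $N>2M$ is feasible at all times, gives $x_k\in\Omega$ for all $k\ge M$, and satisfies $\mathrm{Av}[\ell]\le v+\varepsilon_N$.

**Proof.** Let $C\subseteq\Omega$ be the set of states at which $v_c\le v$ for the problem with the constant constraint $\Omega$. The given controller keeps the state in $C$ from time $K'$ on.

Apply Lemma 3 to the problem with the constant constraint $X$ and the cost that equals $0$ on $C$ and $1$ elsewhere. For this problem $v_c(0,x_0)=0$, so $V_{M+1}(0,x_0)\le M$. This cost takes two values, so the infima are attained. Hence some feedback keeps the state in $X$ and brings it into $C$ at a time $\tau\le M$, for all disturbances of size at most $b$.

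Now apply Lemma 3 at $x_\tau$, with the constant constraint $\Omega$ and the cost $\ell$. It bounds the min–max cost of the remaining $N-\tau$ steps by $Nv+M$. For the sets $X_k$ in the statement, this gives
$$V_N(0,x_0;\ell)\le M+Nv+M=Nv+\bar M.$$
The proof of Theorem 2 with $k=0$ completes the argument. $\square$

Finally, consider an unknown time-invariant cost $L$, measured as $y_k=L(x_k,u_k)+\varpi_k$.

**Assumption 2.** A partition of $X\times U$ into $\nu$ cells is known, on each of which $L$ varies by at most $\Delta>0$. For a known $\sigma>0$, the noise satisfies $|\varpi_k|\le\sigma$ and has zero mean given the past and $(x_k,u_k)$.

For $p\in(0,1)$, put $n_0=\lceil2\sigma^2\Delta^{-2}\ln(2\nu/p)\rceil$. Let $\hat\ell_k$ be zero on a cell until that cell has been visited $n_0$ times. Afterwards let it be the mean of those $n_0$ measurements, clipped to $[0,1]$. This is the optimistic rule of Brafman and Tennenholtz (2002). It takes finitely many values, so Assumption 1 holds.

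**Corollary 4.** Let Assumption 2 hold, let $N>\bar M$, and suppose that a $c$-admissible controller exists from $x_0$. With this regressor, Algorithm 1 always satisfies (2). With probability at least $1-p$,
$$\mathrm{Av}[L]\le\liminf_{k\to\infty}v_c(k,x_k;L)+\varepsilon_N+4\Delta. \tag{17}$$

**Proof.** The estimate changes at most $\nu$ times. Let $\ell^*$ be its final value. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-p$ the mean of the first $n_0$ noises is at most $\Delta$ in absolute value in every cell visited $n_0$ times. On these cells $|\ell^*-L|\le2\Delta$.

On the other cells $\ell^*=0\le L$, and they are visited only finitely often. Hence $\mathrm{Av}[L]\le\mathrm{Av}[\ell^*]+2\Delta$ and $v_c(\cdot\,;\ell^*)\le v_c(\cdot\,;L)+2\Delta$. Now apply (15). $\square$

The benchmark in (17) is evaluated at the states actually reached, because the first input may be irreversible and is chosen before any data arrive. It can be infinite. It is finite when $X_K$ is robust control invariant for the radius $c$.

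## 5 WORST-CASE EXAMPLES

Two examples show that the horizons in Theorems 1 and 2 cannot be shortened by more than a factor depending on $n$.

**Theorem 3.** For each $n\ge1$ there are constants $\kappa_n,L_n>0$ with the following property. Let $\bar\delta\ge0$, $\eta>0$ and $c\le\kappa_nR$. There are an integer $J\ge\kappa_nM$ and a compact set $X\subseteq B(0,R)$ such that the statements below hold with $X_k=X$, $U=\{-1,1\}$, $x_0=0$, and plants that are $L_n$-Lipschitz in $x$.

(i) There are two plants, each with a $c$-admissible controller, that coincide at every state reachable within $J$ steps under disturbances of size $c$. For each first input, in one of these plants a disturbance of size $\bar\delta$ forces a constraint violation, whatever inputs follow.

(ii) For each $\varepsilon\in(0,1)$ there are a plant and a continuous cost with $v_c(0,x_0;\ell)=0$ and the following property. If $u_0$ minimizes $Q_j(0,x_0,\cdot)$ for some $1\le j\le J/(4\varepsilon)$, then $\mathrm{Av}[\ell]=\varepsilon$ for all later inputs and all disturbances of size at most $c$.

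Part (i) applies to every scheme whose first input depends on the plant only through $J$-step predictions. Letting $\eta\to0$ also shows that no plant-independent horizon exists without a margin. Part (ii) applies to every rule for varying the horizon of the min–max problem.

Both examples use a "ladder", along which a disturbance can climb only one rung per step. Write $x=(s,t)\in\mathbb R^{n-1}\times\mathbb R$, call $t$ the height, and let $e=(0,\dots,0,1)$. Put
$$H=\frac{R}{8\sqrt n},\qquad \gamma=c-a=2\eta,\qquad \rho=\sqrt{6c\gamma}.$$
Then $\rho>2\gamma$. We take $\kappa_n$ small enough that $c\le H/12$.

The *sites* are the points of $2\rho\,\mathbb Z^{n-1}\cap[0,H]^{n-1}$. Their number $P$ is at least $(H/2\rho)^{n-1}$. For $n=1$ there is a single site. List the sites along a snake path through the grid, then take the odd places going out and the even places coming back. This gives a $P$-periodic enumeration $(s_i)_{i\in\mathbb Z}$ with $\|s_{i+1}-s_i\|\le4\rho$. Define the *rungs* $q_i$ and the integer $J$ by
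$$h=3\gamma/P,\qquad q_i=(s_i,ih),\qquad J=\lfloor H/h\rfloor .$$
Since $h\le H/4$, we have $J\ge4$ and $J\ge HP/(6\gamma)$. Using $c\le2b$ and $R+c\le2R$ in (4), we obtain $J\ge\kappa_nM$ for a suitable $\kappa_n$.

Fix a direction $d\in\{-1,1\}$. Let $\psi:\mathbb R^{n-1}\to[0,H]^{n-1}$ be a $10$-Lipschitz map with $\psi(s)=s_{i+d}$ whenever $\|s-s_i\|\le\gamma$. For a nonempty set $\Lambda$ of rungs, define
$$F(x)=\Big(\psi(s),\ \max\big\{t+dh-a-4\min\{\gamma,\operatorname{dist}(x,\Lambda)\},\ -c-2\gamma\big\}\Big). \tag{18}$$
This map is $15$-Lipschitz, and
$$F(q_i)+ae=q_{i+d}\qquad\text{if } q_i\in\Lambda \text{ and } i+d\ge0. \tag{19}$$
Progress along the ladder is measured by the increasing sets
$$A_j=\{t\le jh-2\gamma\}\ \cup\ \bigcup_{l\le j}\{\|s-s_l\|\le\rho,\ t\le lh+\gamma\}.$$
Every point of $A_j$ has height at most $jh+\gamma$.

**Lemma 4.** The map $\psi$ exists, and the following hold.

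(a) $B((s_l,\tau),c)\subseteq A_l$ whenever $\tau\le lh-a$.

(b) If $x\in A_j$ and $\|x-q_i\|<\gamma$, then $i\le j$.

(c) If $x\in A_j$, then $B(F(x),c)\subseteq A_{\max\{j+d,0\}}$.

(d) If $d=1$ and $\Lambda=\{q_0,\dots,q_{J-1}\}$, then the half-space $\{t\le Jh+\gamma\}$ is invariant under $x\mapsto F(x)+\delta$ for $\|\delta\|\le c$.

**Proof.** See the Appendix. $\square$

Let $D=[-c,H+c]^{n-1}\times[-2c-2\gamma,2H]$. A point of $B(F(x),c)$, or of $B(q_i-ae,c)$ with $i\ge0$, lies in $D$ exactly when its height is at most $2H$. Put
$$X=D_{-1}\cup D_0\cup D_1,\qquad D_i=D+6iHe .$$
Then $0\in D_0$ and $X\subseteq B(0,R)$.

We describe each box in its own translated coordinates. The input acts only on $D_0$, where it selects the box $D_u$. The boxes are at least $3H$ apart, and all values of $f$ below have norm at most $9\sqrt n\,H$. So the plants are Lipschitz with a constant that depends only on $n$.

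### 5.1 A Hidden Constraint Violation

**Proof of Theorem 3(i).** Take $d=1$. Call (18) the *safe ladder* if $\Lambda=\{q_0,\dots,q_{J-1}\}$, and the *unsafe ladder* if $\Lambda=\{q_i:i\ge0\}$. On $D_0$, let $f(x,u)$ be the point $q_0-ae$ of $D_u$. The first plant has the safe ladder in $D_1$ and the unsafe ladder in $D_{-1}$. The second plant exchanges them.

By Lemma 4(a) and (d), choosing the safe ladder keeps the height at most $Jh+\gamma\le2H$ forever. So each plant has a $c$-admissible controller.

In the unsafe ladder, (19) shows that the disturbance $\delta_k=ae$ drives the state through $q_0,q_1,\dots$. The first rung above height $2H$ lies outside $X$.

Finally, Lemma 4(a) and (c) give $x_k\in A_{k-1}\subseteq A_{J-1}$ for $k\in\mathbf I_1^J$. By Lemma 4(b), the two ladders coincide on $A_{J-1}$. $\square$

### 5.2 A Long Investment

**Proof of Theorem 3(ii).** On $D_1$, use (18) with $d=-1$ and $\Lambda=\{q_1,\dots,q_J\}$, together with the cost $\min\{1,(4t/H-1)_+\}$. On $D_{-1}$, let $f$ be constantly the origin of that box, and let the cost be $\varepsilon$. On $D_0$, the input $u=1$ costs $1$ and leads to the point $q_J-ae$ of $D_1$. The input $u=-1$ costs $\varepsilon$ and leads to the origin of $D_{-1}$.

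Suppose that $u_0=1$. By Lemma 4(a) and (c), for all disturbances of size at most $c$ the state stays in $A_J$, and it lies in $A_0$ from time $J+1$ on. The cost vanishes on $A_0$. Hence $v_c(0,x_0;\ell)=0$.

However, the disturbance $\delta_k=ae$ visits $q_J,q_{J-1},\dots$ in turn. At least $J/4$ of these rungs have height $H/2$ or more, and there the cost is $1$. Therefore
$$Q_j(0,x_0,1)\ge\min\{j,\,1+J/4\},\qquad Q_j(0,x_0,-1)=\varepsilon j .$$
For $j\le J/(4\varepsilon)$, the unique minimizer is $u_0=-1$. The state then remains in $D_{-1}$, and $\mathrm{Av}[\ell]=\varepsilon$. $\square$

**Remark 3.** The exponent depends on the shape of the disturbance set. Theorems 1 and 2 use this shape only through Lemma 1. For the ball of any norm, the points $p_i$ of a chain are more than $\eta$ apart in that norm. So both theorems hold with $M=O((1+R/\eta)^n)$.

For a cube this order is sharp. Inscribe the cube in the unit sphere with a vertex at $e$. Then every $\delta=(\delta_s,\delta_t)$ in $c$ times this cube satisfies $\delta_t\le c-\|\delta_s\|/\sqrt n$. Lemma 4(a) therefore holds with $\rho=3\sqrt n\,\gamma$. The rest of the construction is unchanged and gives $J$ of order $(R/\eta)^n$.

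## 6 CONCLUSION

A disturbance margin and a rewarded, varying horizon can replace terminal conditions, dissipativity and controllability in min–max EMPC with additive disturbances. For a Euclidean disturbance ball of fixed positive radius, a horizon of order $\eta^{-(n+1)/2}$ preserves feasibility under arbitrary learned costs. For a fixed cost, a horizon of order $\eta^{-(n+1)/2}/\varepsilon$ matches, to within $\varepsilon$, every controller that tolerates the slightly larger disturbance. Both orders are optimal in the senses of Theorem 3.

The bound grows exponentially with $n$, and the examples show that this cannot be avoided for general Lipschitz plants. It remains open which structured plants allow shorter horizons, and whether the offset in Remark 1 can be made to depend on the realized disturbance at the same horizon order.

## APPENDIX

**Proof of Lemma 4.**

**Part 1: existence of $\psi$.** Let two distinct sites $s_i,s_l$ be at distance $\xi\ge2\rho$. Points within $\gamma$ of them are at least $\xi-2\gamma\ge\xi/2$ apart, while $\|s_{i+d}-s_{l+d}\|\le\xi+8\rho\le5\xi$. So the prescribed map is $10$-Lipschitz on the union of these discs.

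By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Compose this extension with the projection onto $[0,H]^{n-1}$.

**Part 2: statement (a).** Let $\delta=(\delta_s,\delta_t)$ with $\|\delta\|\le c$. If $\|\delta_s\|\le\rho$, then $\tau+\delta_t\le lh+\gamma$, so the point lies in the column over $s_l$. Otherwise
$$\delta_t\le\sqrt{c^2-\rho^2}\le c-\frac{\rho^2}{2c}=c-3\gamma,$$
and $\tau+\delta_t\le lh-2\gamma$.

**Part 3: statement (b).** Suppose that $i>j$. Then $t>ih-\gamma>jh-2\gamma$, so $x$ lies in a column with index $l\le j$. This gives $\|s_i-s_l\|<\rho+\gamma<2\rho$, and hence $s_i=s_l$. Therefore $i\ge l+P$ and $t>lh+3\gamma-\gamma$. This contradicts $t\le lh+\gamma$.

**Part 4: statements (c) and (d).** There are three cases.

First, suppose that the maximum in (18) equals $-c-2\gamma$. Then every point of $B(F(x),c)$ has height at most $-2\gamma$ and lies in $A_0$. This gives both claims. In the other two cases the maximum equals its first argument.

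Second, suppose that $\operatorname{dist}(x,\Lambda)\ge\gamma$. Then every point of $B(F(x),c)$ has height at most $t+dh-3\gamma$. For $x\in A_j$ this is at most $(j+d)h-2\gamma$, which gives (c). It is also at most $t$, because $h\le3\gamma$, which gives (d).

Third, suppose that $\operatorname{dist}(x,\Lambda)=\|x-q_i\|=\xi<\gamma$ with $q_i\in\Lambda$. Then $F(x)=(s_{i+d},\tau)$ with
$$\tau\le ih+\xi+dh-a-4\xi\le(i+d)h-a .$$
By (a), $B(F(x),c)\subseteq A_{i+d}$. In the setting of (c) we have $i\le j$ by (b). In the setting of (d) we have $i+1\le J$. Both claims follow. $\square$
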